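\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{hyp}[definition]{Hypothesis}

\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\bH}{\mathbf H}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\smallskip\emph{Step #1.} #2\par}

\title{Sharp Continuity Thresholds for Uniqueness of Left-Maximization Viscosity Solutions to Hamilton-Jacobi-Bellman Equations with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

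\begin{document}
\maketitle

\begin{abstract}
This article determines limits of uniqueness for the viscosity solutions that J. Zhou defined, by left maximization and test functions smooth on $\R^d\times L^2$, for first order Hamilton-Jacobi-Bellman (HJB) equations with delays. The coefficients are Lipschitz in the present state, in one delayed state and in an $L^p$ norm of the history, $p<\infty$. On right continuous histories, uniqueness holds among all functions that are bounded and $\R^d\times L^1$-continuous on bounded sets. It fails among functions that are Lipschitz in the supremum norm, even with test functions that are only Fr\'echet differentiable in that norm. On continuous or c\`adl\`ag histories and for $p=1$, uniqueness holds in the class with a concave $L^1$ modulus $\omega$ if and only if $\omega(r)=o(\sqrt r)$.
\medskip

{\bf Key Words:} Hamilton-Jacobi-Bellman equations; Viscosity solutions; Differential equations with delays; Left maximization; Nonuniqueness
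\end{abstract}

{\bf 2020 AMS Subject Classification:} 34K35; 49L20; 49L25.

\section{Introduction}

This article concerns the controlled delay equation
\begin{equation}\label{state}
\begin{cases}
dX^u(s)=F(s,X^u_s,u(s))\,ds,\quad s\in[t,T],\\
X^u_t=x\in\cD,
\end{cases}
\end{equation}
where $X^u_s(\theta)=X^u(s+\theta)$ for $\theta\in[-\tau,0]$. Here $\cD$ consists of the bounded right continuous functions from $[-\tau,0]$ to $\R^d$, and controls are measurable maps into a metric space $U$. The cost and the value function are
\begin{equation}
J(t,x,u)=\int_t^Tq(\sigma,X^u_\sigma,u(\sigma))\,d\sigma+\phi(X^u_T),\qquad V(t,x)=\inf_{u(\cdot)}J(t,x,u).
\end{equation}
The corresponding Hamilton-Jacobi-Bellman (HJB) equation is
\begin{equation}\label{hjb}
\begin{cases}
V_t(t,x)+\cS(V)(t,x)+\bH(t,x,\nabla_0V(t,x))=0,\quad t<T,\\
V(T,x)=\phi(x),
\end{cases}
\end{equation}
where $\bH(t,x,\zeta)=\inf_{u\in U}[F(t,x,u)\cdot\zeta+q(t,x,u)]$. The operator $\cS$ generates the shift of histories, and $\nabla_0$ is the gradient in $x(0)$.

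Zhou \cite{Z15} treated drifts of the form $F_0(s,x(0),(a,x)_{L^2},u)+b(s)x(-\tau)$, with costs depending on the history only through $x(0)$. His test functions are $C^1$ on $[0,T]\times\R^d\times L^2$, and a history is compared only with its own continuations. He calls this left maximization. His comparison theorem \cite[Theorem 5.1]{Z15} is for functions of linear growth which are $\frac12$-H\"older in time and locally Lipschitz for $|x(0)|+|x|_*$, where
$$
|x|_*=\sup_{l\in[-\tau,0]}\Big|\int_l^0x(\theta)\,d\theta\Big|.
$$

We ask how much of this regularity can be given up. We also ask whether $\cD$, whose elements need not have left limits, can be replaced by the more usual spaces $\cD_\ell$ of c\`adl\`ag histories and $\cC$ of continuous histories. Suppose that $F$ and $q$ are Lipschitz in $x(0)$, $x(-\tau)$ and $x\in L^p$, and $\phi$ in $x(0)$ and $x\in L^p$, for some $p<\infty$ (Hypothesis \ref{hyp}). The problems of \cite{Z15} have $p=1$. We prove the following.

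\begin{description}
\item{(A)} On $\cD$, comparison holds among all functions that are bounded and $\R^d\times L^1$-continuous on bounded sets. No modulus or growth condition is needed (Theorem \ref{comp}).
\item{(B)} This does not extend to the supremum norm. There is a nonzero bounded functional $P$, Lipschitz in that norm and smooth in the sense of Dupire, such that $V+c(T-t)P$ is a viscosity solution for every $c\in\R$, on all three spaces. Admitting test functions that are only Fr\'echet differentiable in the supremum norm does not help (Theorem \ref{sup}).
\item{(C)} On $\cC$ and $\cD_\ell$, with $p=1$, uniqueness holds in the class with a concave $L^1$ modulus $\omega$ if and only if
\begin{equation}\label{crit}
\lim_{r\downarrow0}\omega(r)/\sqrt r=0
\end{equation}
(Theorem \ref{main}). If \eqref{crit} fails, the additional solutions can be taken Lipschitz in $L^2$, with modulus $\omega$ even for the weaker norm $|\cdot|_*$ (Theorem \ref{sqrt}).
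\end{description}
In particular, for $p=1$, uniqueness among solutions that are Lipschitz in $L^m$ holds exactly for $m<\infty$ on $\cD$, and exactly for $m<2$ on $\cC$ and $\cD_\ell$. So the histories without left limits, which no trajectory starting in $\cC$ ever produces, change the set of solutions.

Left maximization on right continuous paths is due to Peng \cite[Lemma 6]{Peng}, who used it with Dupire derivatives. Later uniqueness theorems rest on other definitions. Plaksin \cite{Pl} allows nonlinear discrete delays, tests along finite dimensional families of piecewise continuous histories, and assumes that solutions are locally Lipschitz in $\R^d\times L^1$. Coefficients that are Lipschitz in the supremum norm are handled by Zhou \cite{Z20,Z21} and by Gomoyunov and Plaksin \cite{GP}, through a gauge functional that is smooth in the Dupire or coinvariant sense. For such coefficients Gomoyunov \cite{G26} proves uniqueness among all continuous functionals, by testing on compact sets as in Soner \cite{So}.

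Our examples do not conflict with these theorems. Result (B) shows that some such change of definition is necessary: with Fr\'echet differentiable test functions and unrestricted continuations, the equation cannot even tell value functions apart (Remark \ref{values}). We know of no earlier necessary and sufficient condition of the type \eqref{crit} for \eqref{hjb}.

Both examples are functionals that every short loop of a suitable shape changes by more than a test function can follow. The first is a Preisach hysteresis operator \cite{Vi} with fading memory. Its analysis uses the classical incompatibility of rough norms with Fr\'echet smoothness \cite{LW}. The second is built from Haar coefficients, in the spirit of the Lipschitz functions that are nondifferentiable on a given $\sigma$-porous set \cite{PT}.

The main obstacle to the sufficiency of \eqref{crit} is that Peng's iteration may end at a history with no left limit. We force convergence by a perturbation of Borwein--Preiss type \cite{BP}, but this controls only continuations of small amplitude. To control the others we add a small Weierstrass function to the initial history. It acts as a clock, from which a function on $L^2$ can read the elapsed time. The last step follows the extremal shift method \cite{KS}.

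Section 2 fixes the notation and the definition of solution. Section 3 constructs the two examples. Section 4 proves the left maximization principle, and Section 5 proves comparison and deduces the thresholds.

\section{Preliminary work}

Throughout, $\cX$ is one of the spaces $\cC\subset\cD_\ell\subset\cD$, with the supremum norm $|\cdot|_\infty$. We write $|\cdot|_m$ for the norm of $L^m([-\tau,0];\R^d)$, and $H=L^2([-\tau,0];\R^d)$. The first coordinate of $x$ is $x^1$, the first basis vector is $\be$, and $B(a,r)$ is a closed ball in $\R^d$. The letter $C$ denotes constants that may vary. For $h\ge0$ put
$$
\hat x_h(\theta)=x((\theta+h)\wedge0),\qquad \cS(\varphi)(t,x)=\lim_{h\downarrow0}\frac{\varphi(t,\hat x_h)-\varphi(t,x)}h .
$$

\begin{hyp}\label{hyp}
The map $g=(F,q):[0,T]\times\cD\times U\to\R^{d+1}$ is Borel in $u$. There are $p\in[1,\infty)$, $L>0$ and a local modulus of continuity $\rho$ such that
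\begin{align*}
|g(t,x,u)|&\le L(1+|x|_\infty),\\
|g(t,x,u)-g(s,y,u)|&\le L\big(|x(0)-y(0)|+|x(-\tau)-y(-\tau)|+|x-y|_p\big)\\
&\qquad+\rho(|t-s|,|x|_\infty\vee|y|_\infty),\\
|\phi(x)-\phi(y)|&\le L\big(|x(0)-y(0)|+|x-y|_p\big).
\end{align*}
\end{hyp}

Let $\Phi$ be the set of functions $\varphi(t,x)=\varphi_0(t,x(0),x)$ with $\varphi_0\in C^1([0,T]\times\R^d\times H)$ for which $\cS(\varphi)$ exists on all of $[0,T]\times\cD$. We denote the gradient of $\varphi_0$ in its second variable by $\nabla_0\varphi$, and set $\partial\varphi=\varphi_t+\cS(\varphi)$. Since $\varphi_t$ is continuous,
\begin{equation}\label{hor}
\partial\varphi(t,x)=\lim_{h\downarrow0}\frac{\varphi(t+h,\hat x_h)-\varphi(t,x)}h,\qquad t<T.
\end{equation}
For $K\subset\R^d$, the set $E(s,z;K)$ of \emph{continuations} of $(s,z)$ consists of the $(t,x)\in[s,T]\times\cX$ such that
$$
x(\theta)=z(\theta+t-s)\ \text{ for }\theta<s-t,\qquad x(\theta)\in K\ \text{ for }\theta\ge s-t .
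$$
A function has a \emph{left maximum} at $(s,z)\in[0,T)\times\cX$ if it attains its maximum over $E(s,z;\bar Q)$ there, for some bounded open set $Q$ with $z([-\tau,0])\subset\bar Q$ and $z(0)\in Q$. Left minima are defined likewise.

\begin{definition}\label{def}
A function $w\in C([0,T]\times\cX)$ is a viscosity subsolution of \eqref{hjb} on $\cX$ if $w(T,\cdot)\le\phi$ and
$$
\partial\varphi(s,z)+\bH(s,z,\nabla_0\varphi(s,z))\ge0
$$
whenever $\varphi\in\Phi$ and $w-\varphi$ has a left maximum at $(s,z)$. It is a viscosity supersolution on $\cX$ if $w(T,\cdot)\ge\phi$ and
\begin{equation}\label{super}
-\partial\varphi(s,z)+\bH(s,z,-\nabla_0\varphi(s,z))\le0
\end{equation}
whenever $\varphi\in\Phi$ and $w+\varphi$ has a left minimum at $(s,z)$. A viscosity solution has both properties.
\end{definition}

For $\cX=\cD$ this is \cite[Definition 4.2]{Z15}. We use three classes of functions on $[0,T]\times\cX$. Each condition is required on $\{|x|_\infty,|y|_\infty\le M\}$, for every $M$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$.
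\begin{itemize}
\item $w\in\cK(\cX)$ if $w$ is bounded, and continuous for the metric
$$\bd((t,x),(s,y))=|t-s|+|x(0)-y(0)|+|x-y|_1.$$
\item $w\in\cK_\omega(\cX)$ if $w\in\cK(\cX)$ and $|w(t,x)-w(t,y)|\le C_M\,\omega(|x-y|_1)$ whenever $x(0)=y(0)$.
\item $w\in\cL_m(\cX)$, where $1\le m\le\infty$, if
$$|w(t+h,\hat x_h)-w(t,y)|\le C_M\big(\sqrt h+|x(0)-y(0)|+|x-y|_m\big).$$
\end{itemize}
For $m<\infty$ we have $|x-y|_m^m\le(2M)^{m-1}|x-y|_1$, and $|\hat x_h-x|_m\to0$ as $h\to0$. Hence $\cL_m\subset\cK_\omega$ for $\omega(r)=r^{1/m}$. By concavity, every $\cK_\omega$ contains $\cL_1$, and also the class used in \cite[Theorem 5.1]{Z15}.

The next lemma is standard, and the argument is that of \cite{Z15}.

\begin{lemma}\label{value}
Let Hypothesis \ref{hyp} hold. For $|x|_\infty,|y|_\infty\le M$,
\begin{equation}\label{Vlip}
|V(t+h,\hat x_h)-V(t,y)|\le C_M\big(h+|x(0)-y(0)|+|x-y|_p\big).
\end{equation}
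Moreover, $V$ is a viscosity solution of \eqref{hjb} on each of $\cC$, $\cD_\ell$ and $\cD$.
\end{lemma}

\begin{proof}
Picard iteration gives a unique solution of \eqref{state}. It is bounded and Lipschitz on $[t,T]$, uniformly in $u(\cdot)$ and $|x|_\infty\le M$. Let $X,Y$ start from $x,y$ with the same control, and let $D(s)=\sup_{[t,s]}|X-Y|$. Then
$$
|X_s-Y_s|_p\le|x-y|_p+\tau^{1/p}D(s),\qquad \int_t^s|X(\sigma-\tau)-Y(\sigma-\tau)|\,d\sigma\le|x-y|_1+\int_t^sD .
$$
Gronwall's inequality gives
\begin{equation}\label{dep}
D(T)+\int_t^T|g(\sigma,X_\sigma,u(\sigma))-g(\sigma,Y_\sigma,u(\sigma))|\,d\sigma\le C\big(|x(0)-y(0)|+|x-y|_p\big).
\end{equation}
Concatenation of controls gives the dynamic programming principle
\begin{equation}\label{dpp}
V(t,x)=\inf_{u(\cdot)}\Big[\int_t^{t+h}q(\sigma,X^u_\sigma,u(\sigma))\,d\sigma+V(t+h,X^u_{t+h})\Big].
\end{equation}
As $|X^u_{t+h}-\hat x_h|_\infty\le C_Mh$, these two facts imply \eqref{Vlip}.

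Next, $|X^u_{t+h}-\hat x_h|_2=O(h^{3/2})$. Also $g(\sigma,X^u_\sigma,\cdot)\to g(t,x,\cdot)$ uniformly as $\sigma\downarrow t$, because $x$ is right continuous at $-\tau$. So for $\varphi\in\Phi$, \eqref{hor} yields
\begin{multline*}
\inf_{u(\cdot)}\Big[\int_t^{t+h}q(\sigma,X^u_\sigma,u(\sigma))\,d\sigma+\varphi(t+h,X^u_{t+h})\Big]-\varphi(t,x)\\
=h\big[\partial\varphi(t,x)+\bH(t,x,\nabla_0\varphi(t,x))\big]+o(h).
\end{multline*}
If $x\in\cX$ and $x(0)\in Q$, then $(t+h,X^u_{t+h})\in E(t,x;\bar Q)$ for small $h$ and all controls. Comparing with \eqref{dpp}, for $\varphi$ and for $-\varphi$, gives the two viscosity inequalities.
\end{proof}

\begin{lemma}\label{integral}
Let $N\in C^2(\R^d)$ have bounded second derivatives, and let $\xi:\R\to\R^d$ be Lipschitz. Then $I(t,x)=\int_{-\tau}^0N(x(\theta)-\xi(t+\theta))\,d\theta$ belongs to $\Phi$.
\end{lemma}

\begin{proof}
The map $y\mapsto\int N(y)$ is $C^1$ on $H$, and $t\mapsto\xi_t$ is $C^1$ from $\R$ to $H$. So $I$ is $C^1$ on $\R\times H$. For $h<\tau$,
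$$
I(t+h,\hat x_h)-I(t,x)=\int_0^hN(x(0)-\xi(t+\theta))\,d\theta-\int_{-\tau}^{-\tau+h}N(x(\theta)-\xi(t+\theta))\,d\theta .
$$
By right continuity the limit in \eqref{hor} exists at every $x\in\cD$. Subtracting $I_t$ gives $\cS(I)$.
\end{proof}

\section{Viscosity solutions of HJB equations: Nonuniqueness theorems}

We begin with the supremum norm. The vertical derivatives of $P$ at $x$ are the derivatives at $a=0$ of $a\mapsto P(x+a1_{\{0\}})$, $a\in\R^d$.

\begin{theorem}\label{sup}
There is a function $P:\cD\to\R$, not identically zero on $\cC$, with the following properties.
\begin{description}
\item{\rm(i)} $\cS(P)$ and the vertical derivatives of $P$ of all orders exist. Each of these functions $f$, and $f=P$ itself, is bounded and satisfies
\begin{equation}\label{Plip}
|f(x)-f(y)|\le C|x-y|_\infty,\qquad|f(\hat x_h)-f(x)|\le Ch .
\end{equation}
\item{\rm(ii)} Let Hypothesis \ref{hyp} hold, $c\ne0$ and $w=V+c(T-t)P$. Let $\varphi:[0,T]\times\cX\to\R$ be Fr\'echet differentiable in $x$ for $|\cdot|_\infty$, with $\varphi(t+h,\hat x_h)\to\varphi(t,x)$ as $h\downarrow0$ for all $t<T$ and $x$. Then $w-\varphi$ has no left maximum and no left minimum. In particular, $w$ is a viscosity solution of \eqref{hjb} on each of $\cC$, $\cD_\ell$ and $\cD$.
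\end{description}
\end{theorem}

The proof needs a one-sided form of the rough norm argument of \cite{LW}. We use Ekeland's principle \cite{Ek} in this form. If $f$ is continuous and bounded below on a complete metric space, $y_0$ is a point and $\eta>0$, then some $y$ satisfies $f(y)\le f(y_0)$ and $f\ge f(y)-\eta\,{\rm dist}(\cdot,y)$.

\begin{lemma}\label{spike}
Let $I$ be a bounded open interval, $\eps>0$ and $Y=\{y\in C_0(I):0\le y\le\eps\}$. If $f$ is Fr\'echet differentiable on $C_0(I)$ and bounded below on $Y$, then
$$\inf\{f(y):y\in Y,\ |y|_\infty=\eps\}\le f(0).$$
\end{lemma}

\begin{proof}
Apply Ekeland's principle to $f-2\eta|\cdot|_\infty$ on $Y$, with $y_0=0$. The resulting point has $f(y)\le f(0)+2\eta\eps$. Since $\eta$ is arbitrary, it suffices to show that $|y|_\infty=\eps$.

Otherwise let $0<\lambda<\eps-|y|_\infty$. Choose nonnegative $b_n\in C_0(I)$ of norm one, with disjoint supports in the nonempty open set $\{y>|y|_\infty-\lambda/4\}$. Then $y+\lambda b_n\in Y$ and $|y+\lambda b_n|_\infty\ge|y|_\infty+3\lambda/4$. Hence
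$$f(y+\lambda b_n)-f(y)\ge\eta\lambda/2 .$$
But $\sum_n|f'(y)b_n|\le\|f'(y)\|$, so $f'(y)b_n\to0$. Differentiability now gives $\eta\lambda/2\le o(\lambda)$ as $\lambda\downarrow0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sup}]
\emph{Step 1.} Definition of $P$.

For $r\in\R$, with $\sup\emptyset=0$, let
$$
A_r(x)=\sup\{1+\theta/\tau:\ \theta\in[-\tau,0),\ x^1(\theta)-x^1(0)>r\}\in[0,1].
$$
This is nonincreasing in $r$. For $a,b\in[0,1]$ and $m=1,2$, let $\Lambda_m(a,b)={\rm sgn}(a-b)(a\wedge b)^m$, with ${\rm sgn}\,0=0$. Note that $|\Lambda_m|<1$ everywhere. For $k\in C_c^\infty(\R^2)$ supported in $[0,1]^2$, put
$$
P_{m,k}(x)=\iint k(r,r')\,\Lambda_m\big(A_r(x),A_{r'}(-x)\big)\,dr\,dr'.
$$
Fix a nonzero, nonnegative $\kappa_0\in C_c^\infty((1,2))$ and define
$$
\kappa(r,r')=\sum_{j\ge1}e^{-j^2}\kappa_0(4^jr)\kappa_0(4^jr'),\qquad P=P_{2,\kappa}.
$$
The series converges with all its derivatives.

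\step{2}{Proof of (i).}
Let $\delta=2|x-y|_\infty$. Both $A_r(x)$ and $A_r(y)$ lie in $[A_{r+\delta}(x),A_{r-\delta}(x)]$. Let $v_b(a)\le3$ be the variation of $\Lambda_m(\cdot,b)$ on $[0,a]$. Since $r\mapsto v_b(A_r(x))$ is monotone,
$$
\int|\Lambda_m(A_r(x),b)-\Lambda_m(A_r(y),b)|\,dr\le\int\big[v_b(A_{r-\delta}(x))-v_b(A_{r+\delta}(x))\big]dr\le6\delta .
$$
The same holds in the second argument. This gives the first estimate in \eqref{Plip} for every $P_{m,k}$.

For $r>0$ we have $A_r(\pm\hat x_h)=(A_r(\pm x)-h/\tau)^+$, and for $l\ge0$,
$$
\Lambda_m\big((a-l)^+,(b-l)^+\big)={\rm sgn}(a-b)\big((a\wedge b-l)^+\big)^m .
$$
This gives the second estimate, and also $\cS(P)=-\frac2\tau P_{1,\kappa}$.

Finally, $A_r(x+a1_{\{0\}})=A_{r+a^1}(x)$. So adding $a1_{\{0\}}$ to $x$ amounts to replacing $k(r,r')$ by $k(r-a^1,r'+a^1)$. Thus every vertical derivative of $P$ exists and has the form $P_{2,k}$.

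\step{3}{The effect of a loop.}
Fix $s<T$, $z\in\cX$ and an open set $Q\ni z(0)$. Choose $\eps=3\cdot4^{-J}$, $J\ge1$, with $B(z(0),\eps)\subset Q$. For small $h$, call $y=(y_2-y_1)\be$ an \emph{$h$-loop} if $y_1\in C_0((-h,-h/2))$ and $y_2\in C_0((-h/2,0))$ are nonnegative with maximum $\eps$. They are extended by zero. Then $(s+h,\hat z_h\pm y)\in E(s,z;\bar Q)$.

Let $x=\hat z_h+y$. On the support of the $j$th term of $\kappa$ there are two cases. If $j<J$, then $r,r'>\eps$, so $A_r(x)$ and $A_{r'}(-x)$ are the same as for $\hat z_h$. If $j\ge J$, then $0<r,r'<\eps$, so
$$A_r(x)>A_{r'}(-x)\ge1-h/\tau,$$
and $\Lambda_2=1+O(h)$. For $\hat z_h-y$ the order is reversed, and $\Lambda_2=-1+O(h)$. Therefore, uniformly over $h$-loops,
\begin{equation}\label{loop}
P(\hat z_h\pm y)=P(z)\pm\gamma_\pm+O(h),\qquad
\gamma_\pm=\iint_{(0,\eps)^2}\kappa\,\big[1\mp\Lambda_2(A_r(z),A_{r'}(-z))\big]\,dr\,dr' .
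\end{equation}
Both $\gamma_\pm$ are positive, because $|\Lambda_2|<1$. In particular $P$ is not constant on $\cC$.

\step{4}{Proof of (ii).}
Suppose that $w-\varphi$ is maximal over $E(s,z;\bar Q)$ at $(s,z)$. By \eqref{Vlip}, $V(s+h,\hat z_h\pm y)-V(s,z)=O(h^{1/p})$. By \eqref{loop} there are then a sign $\iota\in\{-1,1\}$ and $\gamma>0$ such that, for all small $h$ and all $h$-loops,
$$
\varphi(s+h,\hat z_h+\iota y)-\varphi(s,z)\ge w(s+h,\hat z_h+\iota y)-w(s,z)\ge\gamma .
$$
The function $\varphi$ is bounded below on $E(s,z;\bar Q)$, since $w$ is. Apply Lemma \ref{spike} first in $y_1$, and then in $y_2$ with $y_1$ fixed. We obtain an $h$-loop with
$$\varphi(s+h,\hat z_h+\iota y)\le\varphi(s+h,\hat z_h)+\gamma/2.$$
So $\varphi(s+h,\hat z_h)-\varphi(s,z)\ge\gamma/2$ for all small $h$, contrary to the assumption on $\varphi$. The same argument for $-w$ and $-\varphi$ excludes left minima. Finally, $w$ is continuous, $w(T,\cdot)=\phi$, and every element of $\Phi$ satisfies the assumptions on $\varphi$.
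\end{proof}

\begin{remark}\label{values}\rm
\begin{description}
\item{(i)} The uniqueness statement \cite[Theorem 5.2]{Z15} has to be read within a restricted class, such as that of \cite[Theorem 5.1]{Z15}. It fails in $C([0,T]\times\cD)$ for every choice of the data.
\item{(ii)} Take $F=0$, $\phi=0$ and $q_c=c[P-(T-t)\cS(P)]$. These costs are bounded and Lipschitz in the supremum norm. Along $X_\sigma=\hat x_{\sigma-t}$, the derivative of $c(T-\sigma)P(X_\sigma)$ is $-q_c$. So the value function is $c(T-t)P$. By Theorem \ref{sup} with zero data, for $c\ne0$ it solves the HJB equation of $q_{c'}$ for every $c'$. Thus, for Definition \ref{def}, no uniqueness class contains the value functions of all problems that are Lipschitz in the supremum norm.
\item{(iii)} On $\cC$, the continuations used above can be taken arbitrarily close to $(s,z)$. So $w-\varphi$ has no local extremum in $[0,T)\times\cC$ either. The example therefore also applies to definitions by ordinary local extrema and continuous, Fr\'echet differentiable test functions.
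\end{description}
\end{remark}

If histories have left limits, there are much more regular examples.

\begin{theorem}\label{sqrt}
Let $\omega$ be a modulus with $\limsup_{r\downarrow0}\omega(r)/\sqrt r>0$. There is a bounded function $G:\cD\to\R$, not identically zero on $\cC$, such that
\begin{equation}\label{Gmod}
|G(x)-G(y)|\le C\min\{|x-y|_2,\ \omega(|x-y|_*)\}
\end{equation}
and the following holds. If Hypothesis \ref{hyp} is satisfied with $p<2$, then $V+c(T-t)G$ is a viscosity solution of \eqref{hjb} on $\cC$ and on $\cD_\ell$ for every $c\in\R$.
\end{theorem}

\begin{proof}
\emph{Step 1.} Definition of $G$.

Choose $h_k\in(0,\tau]$, $k\ge1$, with $h_{k+1}\le4^{-k}h_k$ and $\sqrt{h_k}\le C\omega(h_k)$. Let
$$
\ell_k(x)=\frac1{h_k}\Big(\int_{-h_k/2}^0x^1\,d\theta-\int_{-h_k}^{-h_k/2}x^1\,d\theta\Big),\qquad\text{so that}\quad
|\ell_k(x)|\le\min\Big\{\frac{|x|_2}{\sqrt{h_k}},\frac{3|x|_*}{h_k}\Big\}.
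$$
Let $\sigma$ be smooth, odd and nondecreasing, equal to $0$ on $[-2,2]$ and to $1$ on $[3,\infty)$. Let $\beta:\R\to[\frac12,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $\frac12$ outside $(-2,2)$. Define
$$
\mu_k(x)=\prod_{i<k}\beta(\ell_i(x)),\qquad f_n(x)=\sum_{k<n}\sqrt{h_k}\,\sigma(\ell_k(x))\,\mu_k(x),\qquad G_n(x)=\sum_{j\ge1}4^{-j}f_n(2^jx).
$$
Put $G=\lim_nG_n$. Then $|G-G_n|\le\sqrt{h_n}$.

\step{2}{Proof of \eqref{Gmod}.}
As a function of $(\ell_1,\dots,\ell_{n-1})$, $f_n$ satisfies
$$
|\partial f_n/\partial\ell_k|\le C\big(\sqrt{h_k}\,\mu_k1_{\{|\ell_k|\ge2\}}+\sqrt{h_{k+1}}\big).
$$
The weights $\mu_k$ are nonincreasing, and $\mu_{k+1}=\mu_k/2$ when $|\ell_k|\ge2$. Hence $\sum_k\mu_k1_{\{|\ell_k|\ge2\}}\le2$, and $\sum_kh_k^{-1/2}|\partial f_n/\partial\ell_k|\le C$ uniformly in $n$. For $n\ge2$ it follows that
\begin{equation}\label{Gn}
|G_n(x)-G_n(y)|\le C\max_{k<n}\sqrt{h_k}\,|\ell_k(x-y)|\le C\min\Big\{|x-y|_2,\frac{|x-y|_*}{\sqrt{h_{n-1}}}\Big\}.
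\end{equation}
This proves the $L^2$ bound. Now let $\delta=|x-y|_*>0$, and let $n$ be the first index with $h_n<\delta$. Since $\omega(r)/r$ is nonincreasing,
$$
|G(x)-G(y)|\le\frac{C\delta}{\sqrt{h_{n-1}}}+2\sqrt{h_n}\le C\delta\,\frac{\omega(h_{n-1})}{h_{n-1}}+C\omega(h_n)\le C\omega(\delta).
$$
For $n=1$ the terms with $h_{n-1}$ are absent, as $G_1=0$.

\step{3}{The effect of a loop.}
Let $z\in\cX$ have a left limit at $0$. Then $\ell_k(z)\to0$. Let $s<T$ and $B(z(0),\eps)\subset Q$, and put
$$
y_n(\theta)=-\eps\sin(2\pi\theta/h_n)1_{[-h_n,0]}(\theta)\,\be,\qquad x_n^\pm=\hat z_{h_n}\pm y_n .
$$
For large $n$, $(s+h_n,x_n^\pm)\in E(s,z;\bar Q)$. Moreover $\ell_n(x_n^\pm)=\pm2\eps/\pi$ and $|x_n^\pm-z|_*\le(2|z|_\infty+\eps)h_n$. Since $h_n/h_{n-1}\to0$, \eqref{Gn} and the bound on $\ell_k$ give
\begin{equation}\label{head}
G_n(x_n^\pm)-G_n(z)=o(\sqrt{h_n}),\qquad\max_{k<n}|\ell_k(x_n^\pm)-\ell_k(z)|\to0 .
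\end{equation}
Write $G=G_n+\sqrt{h_n}\,\Theta_n+O(\sqrt{h_{n+1}})$, where
$$\Theta_n(x)=\sum_{j\ge1}4^{-j}\sigma(2^j\ell_n(x))\mu_n(2^jx).$$
By dominated convergence, $\Theta_n(z)\to0$. Fix $J\ge1$ with $2^{J+1}\eps/\pi\ge3$, and let $N$ be the finite number of indices $k$ with $2^J|\ell_k(z)|>\frac12$. By \eqref{head}, $\mu_n(2^Jx_n^\pm)\ge2^{-N}$ for large $n$. All terms of $\pm\Theta_n(x_n^\pm)$ are nonnegative, so
\begin{equation}\label{gain}
\liminf_{n\to\infty}\ \pm\frac{G(x_n^\pm)-G(z)}{\sqrt{h_n}}\ge4^{-J}2^{-N}>0 .
\end{equation}
In particular $G$ is not constant on $\cC$.

\step{4}{Completion of the proof.}
Let $\varphi\in\Phi$, and let $\zeta\in H$ be the gradient of $\varphi_0$ in its last variable at $(s,z(0),z)$. We have $|y_n|_2\le\eps\sqrt{h_n}$ and $|\zeta1_{[-h_n,0]}|_2\to0$. By \eqref{hor} and the continuity of the derivative of $\varphi_0$,
$$
\varphi(s+h_n,x_n^\pm)-\varphi(s,z)=O(h_n)\pm(\zeta,y_n)_H+o(|y_n|_2)=o(\sqrt{h_n}).
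$$
The corresponding increment of $V$ is $O(h_n^{1/p})=o(\sqrt{h_n})$. For $c\ne0$, \eqref{gain} shows that $V+c(T-t)G-\varphi$ has neither a left maximum nor a left minimum at $(s,z)$. On $\cC$ and $\cD_\ell$ this covers every $z$, and the terminal condition holds. The case $c=0$ is Lemma \ref{value}.
\end{proof}

\section{A left maximization principle}

Call $x_0\in\cC$ a \emph{clock} if there are $c_0,h_0>0$ such that
\begin{equation}\label{clock}
\int_{-\tau}^{-\tau/2}|x_0(\theta+h)-x_0(\theta+k)|^2\,d\theta\ge c_0^2|h-k|\qquad\text{for }h,k\in[0,\tfrac\tau4],\ |h-k|\le h_0 .
\end{equation}
Fix $0\le t_0<t_1\le T$ with $t_1-t_0\le\tau/4$. Let $Q$ be the open ball of radius $M$ about $0$, and let $x_0$ be a clock with values in $Q$. Write
$$E'(s,z;K)=E(s,z;K)\cap\{t\le t_1\},\qquad E_1=E'(t_0,x_0;\bar Q).$$

\begin{theorem}\label{left}
Let $v:E_1\to\R$ be bounded and $\bd$-continuous. If $\cX\ne\cD$, assume also that $|v(t,x)-v(t,y)|\le\omega(|x-y|_1)$ whenever $x(0)=y(0)$, for a modulus satisfying \eqref{crit}. Then for every $\eta>0$ there are $(s,z)\in E_1$ and $\chi\in\Phi$, bounded on bounded sets, such that
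$$
v(s,z)\ge v(t_0,x_0),\qquad\partial\chi(s,z)=0,\qquad|\nabla_0\chi(s,z)|\le\eta,
$$
and $v-\chi$ attains its maximum over $E'(s,z;\bar Q)\cap\{t\le s+h_0\}$ at $(s,z)$.
\end{theorem}

For $\cX=\cD$ this is Peng's lemma, with $\chi=0$, and the clock is not used. We first show that clocks are dense, and then construct the main part of $\chi$.

\begin{lemma}\label{dense}
For each $x\in\cD$ there is a uniformly bounded sequence of clocks $x_n$ with $|x_n(0)-x(0)|+|x_n-x|_1\to0$.
\end{lemma}

\begin{proof}
Lipschitz functions approximate $x$ in this sense, so assume that $x$ is Lipschitz. Let $f(\theta)=\sum_{j\ge0}2^{-j/2}\cos(2^{j+2}\pi\theta/\tau)$. For $l=|h-k|\in(0,\tau/4]$, orthogonality gives
$$
\int_{-\tau}^{-\tau/2}|f(\theta+h)-f(\theta+k)|^2\,d\theta=\tau\sum_{j\ge0}2^{-j}\sin^2(2^{j+1}\pi l/\tau)\ge2l .
$$
For the inequality, keep only the term with $2^jl/\tau\in(\frac18,\frac14]$. The corresponding difference of $x$ has $L^2$ norm $O(l)$. So $x+\eps f\be$ is a clock for every $\eps>0$, with $c_0=\eps$.
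\end{proof}

\begin{lemma}\label{major}
For $z\in\cD$, let $\varrho$ be the distance in $\R^d\times H$ to the compact set $\Gamma_z=\{(z(0),\hat z_k):k\ge0\}$. Let $\gamma:[0,\infty)\to[0,\infty)$ be bounded, with $\gamma(0)=0$ and $\gamma(r)=o(r)$ as $r\downarrow0$. There is a bounded $C^1$ function $\chi_0\ge\gamma(\varrho)$ on $\R^d\times H$ which vanishes on $\Gamma_z$ together with its derivative. Moreover, $x\mapsto\chi_0(x(0),x)$ belongs to $\Phi$, and $\cS(\chi_0)(z)=0$.
\end{lemma}

\begin{proof}
For each integer $k\ge0$ choose finitely many points $b_i\in\R^d\times H$, with Lipschitz second components, that form a set within Hausdorff distance $2^{-k-4}$ of $\Gamma_z$. For $n$ large, the function
$$
\varrho_k(b)=-\frac1n\log\sum_i\exp\Big(-n\sqrt{\|b-b_i\|^2+n^{-2}}\Big)
$$
satisfies $|\varrho_k-\varrho|\le2^{-k-3}$. It is $1$-Lipschitz, and it is a smooth function of the quantities $\|b-b_i\|^2$. These belong to $\Phi$ by Lemma \ref{integral}, taken at a fixed $t$ with $N=|\cdot|^2$.

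Let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Put $\gamma_0=\sup\gamma$, and $\gamma_k=\sup_{[0,2^{1-k}]}\gamma$ for $k\ge1$. Then $2^k\gamma_k\to0$. Define
$$\chi_0=\sum_{k\ge0}\gamma_k\,\vartheta(2^k\varrho_k).$$
The $k$th term is $0$ where $\varrho\le2^{-k-3}$ and is $\gamma_k$ where $\varrho\ge2^{-k}$. Hence $\chi_0\ge\gamma(\varrho)$, and $\chi_0=o(\varrho)$ as $\varrho\to0$.

Near a point outside $\Gamma_z$, only finitely many terms are nonconstant. So $\chi_0$ is $C^1$ there, and $\cS(\chi_0)$ exists. At such a point at most three terms have a nonzero derivative, namely those with $2^{-k-3}<\varrho<2^{-k}$. These derivatives have norm at most $C2^k\gamma_k$. Thus the derivative of $\chi_0$ tends to $0$ as $\varrho\to0$, and $\chi_0$ is $C^1$ everywhere. Finally, $\Gamma_z$ is invariant under $x\mapsto\hat x_h$, so $\cS(\chi_0)=0$ on $\Gamma_z$.
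\end{proof}

\begin{proof}[Proof of Theorem \ref{left}]
\emph{Step 1.} Limits of chains, and the case $\cX=\cD$.

Let $(s_0,z_0)=(t_0,x_0)$ and $(s_n,z_n)\in E'(s_{n-1},z_{n-1};\bar Q)$. Then $s_n\uparrow s\le t_1$. The relations $Y(s_n+\theta)=z_n(\theta)$, $\theta\in[-\tau,0)$, define a right continuous function $Y$ on $[t_0-\tau,s)$. Let $Y(s)$ be a cluster point of $z_n(0)$, and put $z=Y_s\in\cD$. In $\cD$, the pair $(s,z)$ is a continuation of every $(s_n,z_n)$. Translations are continuous in $L^1$, so a subsequence of $(s_n,z_n)$ converges to $(s,z)$ for $\bd$.

If $\cX=\cD$, choose the chain so that
$$
v(s_n,z_n)\ge\max\Big\{v(s_{n-1},z_{n-1}),\ \sup_{E'(s_{n-1},z_{n-1};\bar Q)}v-\frac1n\Big\}.
$$
Then $v(s_n,z_n)\uparrow v(s,z)$, and $v\le v(s,z)+1/n$ on $E'(s,z;\bar Q)$ for every $n$. The theorem holds with $\chi=0$. From now on $\cX\ne\cD$.

\step{2}{A chain with a limit in $\cX$.}
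Put $C_0=1+2M/c_0$. For $n\ge1$ put $\eps_n=2^{-n}$ and $\lambda_n=\eta\eps_n/(4M)$. By \eqref{crit} there is a strictly decreasing sequence $r_n\in(0,\eps_n]$ such that
\begin{equation}\label{rn}
\omega(C_0^2r^2/\eps_n)\le r/n\qquad\text{for }0\le r\le r_n .
\end{equation}
Let $\delta_n=\min\{r_{n+1}/n,\ \lambda_n\eps_{n+2}^2\}$, $v_1=v$ and $K_1=\bar Q$. For $n\ge1$ choose $(s_n,z_n)\in E_n$ with
$$
v_n(s_n,z_n)\ge\max\Big\{v_n(s_{n-1},z_{n-1}),\ \sup_{E_n}v_n-\delta_n\Big\}.
$$
Then put $a_n=z_n(0)$ and
$$
v_{n+1}(t,x)=v_n(t,x)-\lambda_n|x(0)-a_n|^2,\qquad K_{n+1}=\bar Q\cap B(a_n,\eps_n),\qquad E_{n+1}=E'(s_n,z_n;K_{n+1}).
$$
Clearly $K_2\subset K_1$. If $K_{n+1}\subset K_n$, then $E_{n+1}\subset E_n$, and
$$
\lambda_n|a_{n+1}-a_n|^2=(v_n-v_{n+1})(s_{n+1},z_{n+1})\le v_n(s_n,z_n)+\delta_n-v_{n+1}(s_n,z_n)=\delta_n .
$$
So $|a_{n+1}-a_n|\le\eps_{n+2}$, and hence $K_{n+2}\subset K_{n+1}$. By induction these facts hold for all $n$. Thus $a_n\to a$ with $|a-a_n|\le\eps_{n+1}$, and $\bar Q\cap B(a,\eps_n)\subset K_n$ for all $n$.

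Let $(s,z)$ and $Y$ be as in Step 1, so that $z(0)=a$. On $[s_n,s]$ the function $Y$ takes values in $K_{n+1}$. If $s_n<s$ for all $n$, this shows that $Y(s-)=a$. Otherwise $z$ differs from $z_n$ at most at $0$ for large $n$, and when $\cX=\cC$ the sequence $a_n$ is then eventually constant. In either case $z\in\cX$, and $(s,z)\in E_n$ for all $n$.

Put $\psi(x)=\sum_n\lambda_n|x(0)-a_n|^2$ and $v_\infty=v-\psi$. Then $\psi\in\Phi$, $\partial\psi=0$ and $|\nabla_0\psi(z)|\le\eta$. Since $v_n\downarrow v_\infty$ uniformly, $v_n(s_n,z_n)\uparrow v_\infty(s,z)$. Consequently $v(s,z)\ge v_\infty(s,z)\ge v(t_0,x_0)$, and
\begin{equation}\label{small}
v_\infty\le v_\infty(s,z)+\delta_n\qquad\text{on }E'(s,z;\bar Q\cap B(a,\eps_n))\subset E_n .
\end{equation}

\step{3}{Reading the clock.}
Let $(s+h,x)\in E'(s,z;\bar Q)$ with $h\le h_0$. The function $y=x-\hat z_h$ vanishes on $[-\tau,-h)$ and equals $x-a$ on $[-h,0]$. Let $r$ be the distance from $(x(0),x)$ to $\Gamma_z$. We claim that
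\begin{equation}\label{read}
|x(0)-a|\le r,\qquad|y|_2\le C_0r .
\end{equation}
The first inequality is clear. If $k\ge h$, then $\hat z_k=a$ on $[-h,0]$, so $|y|_2\le|x-\hat z_k|_2$. If $k<h$, then on $[-\tau,-\tau/2]$
$$x=x_0(\cdot+s-t_0+h),\qquad\hat z_k=x_0(\cdot+s-t_0+k).$$
By \eqref{clock}, $c_0\sqrt{h-k}\le|x-\hat z_k|_2$. Since $\hat z_k=a$ on $[-k,0]$,
$$
|y|_2\le|x-\hat z_k|_2+|(\hat z_k-a)1_{[-h,0]}|_2\le|x-\hat z_k|_2+2M\sqrt{h-k}\le C_0|x-\hat z_k|_2 .
$$
Taking the infimum over $k$ proves \eqref{read}.

\step{4}{Completion of the proof.}
Suppose that $r\le r_n$. Let $x'$ be obtained from $x$ by projecting its values on $[-h,0]$ onto $B(a,\eps_n)$. Then $x'\in\cX$; in the continuous case note that $x(-h)=a$. Since $\bar Q$ is convex, $(s+h,x')$ lies in the set in \eqref{small}. By \eqref{read}, $x'(0)=x(0)$ and
$$|x-x'|_1=\int_{-h}^0(|y|-\eps_n)^+d\theta\le|y|_2^2/\eps_n\le C_0^2r^2/\eps_n .$$
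Hence \eqref{small} and \eqref{rn} give
$$
v_\infty(s+h,x)-v_\infty(s,z)\le\delta_n+\omega(C_0^2r^2/\eps_n)\le(r_{n+1}+r)/n .
$$
Define $\gamma(0)=0$, $\gamma(r)=2r/n$ on $(r_{n+1},r_n]$, and $\gamma(r)=2\sup|v_\infty|$ for $r>r_1$. In all cases the left side above is at most $\gamma(r)$; for $r=0$ let $n\to\infty$. Take $\chi_0$ from Lemma \ref{major}. Then $\chi=\psi+\chi_0$ has the required properties.
\end{proof}

\section{Viscosity solutions of HJB equations: Uniqueness theorems}

We now show that comparison holds right up to the examples of Section 3.

\begin{theorem}\label{comp}
Let Hypothesis \ref{hyp} hold, and let $W$ be a viscosity subsolution (resp.\ supersolution) of \eqref{hjb} on $\cX$. Assume one of the following:
\begin{description}
\item{\rm(a)} $\cX=\cD$ and $W\in\cK(\cD)$;
\item{\rm(b)} $\cX\in\{\cC,\cD_\ell\}$ and $W\in\cK_\omega(\cX)$ for a modulus satisfying \eqref{crit}.
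\end{description}
Then $W\le V$ (resp.\ $W\ge V$) on $[0,T]\times\cX$.
\end{theorem}

Together with the examples, this gives the thresholds.

\begin{theorem}\label{main}
Let Hypothesis \ref{hyp} hold. Then $V$ is the only viscosity solution of \eqref{hjb} in $\cK(\cD)$. If $p=1$, then in addition:
\begin{description}
\item{\rm(i)} $V$ is the only viscosity solution in $\cL_m(\cD)$ if and only if $m<\infty$;
\item{\rm(ii)} for $\cX\in\{\cC,\cD_\ell\}$, $V$ is the only viscosity solution in $\cK_\omega(\cX)$ if and only if $\omega(r)=o(\sqrt r)$;
\item{\rm(iii)} for $\cX\in\{\cC,\cD_\ell\}$, $V$ is the only viscosity solution in $\cL_m(\cX)$ if and only if $m<2$.
\end{description}
\end{theorem}

\begin{proof}
By Lemma \ref{value}, $V$ is a solution in $\cL_p\subset\cK$. For $p=1$ it lies in all the classes listed. The uniqueness assertions follow from Theorem \ref{comp} and the inclusion $\cL_m\subset\cK_\omega$, $\omega(r)=r^{1/m}$, for $m<\infty$.

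Theorem \ref{sup} gives other solutions in $\cL_\infty(\cD)$. Theorem \ref{sqrt} gives other solutions in $\cK_\omega(\cX)$ when \eqref{crit} fails, since $|\cdot|_*\le|\cdot|_1$. For $\omega(r)=\sqrt r$, these lie in $\cL_2$ by \eqref{Gmod} and the bound $|\hat x_h-x|_*\le2h|x|_\infty$. They therefore lie in $\cL_m$ for every $m\ge2$.
\end{proof}

Both halves of Theorem \ref{comp} will follow from one lemma.

\begin{lemma}\label{opt}
Let Hypothesis \ref{hyp} hold, and let $Z$ satisfy {\rm(a)} or {\rm(b)}. Suppose that \eqref{super} holds whenever $\varphi\in\Phi$ and $Z+\varphi$ has a left minimum at $(s,z)$. Then, for $0\le t_0<t_1\le T$ and $x_0\in\cX$,
\begin{equation}\label{superopt}
Z(t_0,x_0)\ge\inf_{u(\cdot)}\Big[\int_{t_0}^{t_1}q(\sigma,X^u_\sigma,u(\sigma))\,d\sigma+Z(t_1,X^u_{t_1})\Big],\qquad X^u_{t_0}=x_0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Reductions.

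By concatenating controls, we may assume that $t_1-t_0\le\tau/4$. The points $(t_1,X^u_{t_1})$ lie in a bounded $\bd$-compact subset of $[0,T]\times\cX$. In view of \eqref{dep}, both sides of \eqref{superopt} are therefore continuous in $x_0$ along bounded $\bd$-convergent sequences. By Lemma \ref{dense}, we may assume that $x_0$ is a clock. Increasing $p$ and $L$, we may also assume that $p\ge2$.

\step{2}{The auxiliary function.}
Let $\Xi$ be the closure in $C([t_0,t_1];\R^{d+1})$ of the set of pairs
$$\Big(X^u,\ \int_{t_0}^{\cdot}q(\sigma,X^u_\sigma,u(\sigma))\,d\sigma\Big).$$
It is a compact set of uniformly Lipschitz functions $(\xi,\nu)$. Extend each $\xi$ to the left by $\xi_{t_0}=x_0$. Choose $M$ such that $|\xi|\le M-1$ on $[t_0-\tau,t_1]$ for all of them, and use the notation of Section 4. Fix $\delta>0$ and $\lambda=1+2Lp$. For $\alpha>0$ and $(t,x)\in E_1$, define
\begin{align*}
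\Delta_\xi(t,x)&=|x(0)-\xi(t)|^p+|x-\xi_t|_p^p,\\
\Pi(t,x)&=\min_{(\xi,\nu)\in\Xi}\big[\nu(t)+\alpha e^{-\lambda t}\Delta_\xi(t,x)\big]+\delta(t_1-t).
\end{align*}
Note that $x=\xi_t$ on $[-\tau,t_0-t)$, and in particular at $-\tau$. The functions under the minimum are uniformly bounded, $\bd$-equicontinuous, and uniformly Lipschitz in $x$ for $|x(0)|+|x|_1$. So Theorem \ref{left} applies to $v=-Z-\Pi$, with $\eta=1/\alpha$.

Let $(s,z)$ and $\chi$ be given by that theorem. Let $(\xi,\nu)$ attain the minimum at $(s,z)$, and put $\Delta=\Delta_\xi(s,z)$ and $\mu=\alpha e^{-\lambda s}$. From $v(s,z)\ge v(t_0,x_0)$ we get
\begin{equation}\label{level}
Z(s,z)+\nu(s)+\mu\Delta\le Z(t_0,x_0)+\delta\tau .
\end{equation}
Hence $\Delta\le C/\alpha$ with $C$ independent of $\alpha$, and $z(0)\in Q$ for large $\alpha$.

\step{3}{For large $\alpha$, $s=t_1$.}
Suppose that $s<t_1$, and fix $u\in U$. Let $(\xi^u,\nu^u)$ equal $(\xi,\nu)$ up to time $s$ and then follow the constant control $u$. This pair belongs to $\Xi$ by \eqref{dep}. It is $C^1$ on $[s,t_1]$, because its history is continuous. Let
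$$\psi(t,x)=\nu^u(t)+\alpha e^{-\lambda t}\Delta_{\xi^u}(t,x)+\delta(t_1-t).$$
Then $\psi\ge\Pi$, with equality at $(s,z)$.

On $E'(s,z;\bar Q)$, $\psi$ agrees with an element of $\Phi$ that is bounded on bounded sets. To see this, take $N$ as in Lemma \ref{integral} with $N(a)=|a|^p$ for $|a|\le2M$, and put $\tilde\xi(t)=\xi^u((t\vee t_0)\wedge t_1)$. On $E_1$,
$$
|x-\xi^u_t|_p^p=\int_{-\tau}^0N(x(\theta)-\tilde\xi(t+\theta))\,d\theta-\int_{t-t_0-\tau}^0|x_0(\theta)-x_0(0)|^p\,d\theta .
$$
The first integral belongs to $\Phi$. The second integral, $\xi^u(t)$ and $\nu^u(t)$ extend from $[s,t_1]$ to $C^1$ functions on $[0,T]$. We keep the name $\psi$ for the resulting extension.

Let $2h_1=h_0\wedge(t_1-s)$. The function $Z+\psi+\chi$ is bounded on $E(s,z;\bar Q)$, and it is minimal at $(s,z)$ among the points with $t\le s+2h_1$. Put
$$\varphi=\psi+\chi+A\big((t-s-h_1)^+\big)^2.$$
For $A$ large, $Z+\varphi$ has a left minimum at $(s,z)$.

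Write $a=z(0)-\xi(s)$ and $\zeta=-\nabla_0\psi(s,z)=-p\mu|a|^{p-2}a$. Neither depends on $u$. By \eqref{super} and \eqref{hor},
$$
\bH(s,z,\zeta-\nabla_0\chi(s,z))\le\partial\psi(s,z)=q(s,\xi_s,u)+\zeta\cdot F(s,\xi_s,u)+\mu|a|^p-\lambda\mu\Delta-\delta .
$$
Take the infimum over $u$ and use $|a|^p\le\Delta$. This gives
$$
\bH(s,z,\zeta-\nabla_0\chi(s,z))\le\bH(s,\xi_s,\zeta)-2Lp\mu\Delta-\delta .
$$
On the other hand, $z(-\tau)=\xi_s(-\tau)$, so Hypothesis \ref{hyp} gives
$$
\bH(s,z,\zeta-\nabla_0\chi(s,z))\ge\bH(s,\xi_s,\zeta)-2L\Delta^{1/p}(1+|\zeta|)-L(1+M)/\alpha .
$$
Since $|\zeta|\le p\mu\Delta^{1-1/p}$, we obtain $\delta\le2L\Delta^{1/p}+L(1+M)/\alpha$. This is false for large $\alpha$.

\step{4}{Completion of the proof.}
Let $\alpha\to\infty$ along a sequence for which $(\xi,\nu)$ converges to some $(\bar\xi,\bar\nu)\in\Xi$. Since $\Delta\to0$, the points $(t_1,z)$ converge for $\bd$ to $(t_1,\bar\xi_{t_1})$. By \eqref{level},
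$$Z(t_1,\bar\xi_{t_1})+\bar\nu(t_1)\le Z(t_0,x_0)+\delta\tau .$$
By the definition of $\Xi$ and the continuity of $Z$, the left side is at least the infimum in \eqref{superopt}. Now let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
If $W$ is a supersolution, Lemma \ref{opt} with $t_1=T$ gives $W\ge V$.

Let $W$ be a subsolution, and fix $u\in U$. Then $Z=-W$ satisfies the assumptions of Lemma \ref{opt} for the problem with control set $\{u\}$, drift $F$ and running cost $-q$. Hence
$$
W(t_0,x_0)\le\int_{t_0}^{t_1}q(\sigma,X^u_\sigma,u)\,d\sigma+W(t_1,X^u_{t_1}).
$$
By iteration, $W(t,x)\le J(t,x,u(\cdot))$ for every piecewise constant control.

Now let $t<T$ and $x\in\cC$. Let $u(\cdot)$ be any control, with trajectory $X$, and put $\bar g(\sigma)=g(\sigma,X_\sigma,u(\sigma))$. Divide $[t,T]$ into $n$ equal intervals $I_i$. Choose $\sigma_i\in I_i$ such that $\int_{I_i}|\bar g(\sigma)-\bar g(\sigma_i)|\,d\sigma$ does not exceed its average over $\sigma_i\in I_i$. The sum of these averages tends to $0$ as $n\to\infty$, by the density of continuous functions in $L^1$.

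Put $u_n=u(\sigma_i)$ on $I_i$. The functions $\sigma\mapsto g(\sigma,X_\sigma,u')$, $u'\in U$, are equicontinuous, so
$$\int_t^T|g(\sigma,X_\sigma,u_n(\sigma))-\bar g(\sigma)|\,d\sigma\to0 .$$
Gronwall's inequality gives $J(t,x,u_n)\to J(t,x,u)$. Thus $W\le V$ on $[0,T]\times\cC$. Lemma \ref{dense} and $\bd$-continuity extend the inequality to $[0,T]\times\cX$.
\end{proof}

\begin{remark}\rm
For $c\ne0$, the function $V+c(T-t)G$ of Theorem \ref{sqrt} belongs to $\cK(\cD)$ and differs from $V$. By Theorem \ref{comp} it is not a solution on $\cD$. By the proof of Theorem \ref{sqrt}, every history at which it fails the test has no left limit at $0$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BP} J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987), 517--527.

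\bibitem{Ek} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324--353.

\bibitem{G26} M. I. Gomoyunov, Path-dependent Hamilton--Jacobi equations: Uniqueness results for viscosity solutions defined via families of compact sets, arXiv:2604.25305.

\bibitem{GP} M. I. Gomoyunov and A. R. Plaksin, Equivalence of minimax and viscosity solutions of path-dependent Hamilton--Jacobi equations, arXiv:2204.09275.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, Game-Theoretical Control Problems, Springer, New York, 1988.

\bibitem{LW} E. B. Leach and J. H. M. Whitfield, Differentiable functions and rough norms on Banach spaces, Proc. Amer. Math. Soc. 33 (1972), 120--126.

\bibitem{Peng} S. Peng, Note on viscosity solution of path-dependent PDE and G-martingales, second version, arXiv:1106.1144.

\bibitem{Pl} A. Plaksin, Viscosity solutions of Hamilton-Jacobi-Bellman-Isaacs equations for time-delay systems, arXiv:2001.07905.

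\bibitem{PT} D. Preiss and J. Ti\v ser, Two unexpected examples concerning differentiability of Lipschitz functions on Banach spaces, in: Geometric Aspects of Functional Analysis, Oper. Theory Adv. Appl. 77, Birkh\"auser, Basel, 1995, 219--238.

\bibitem{So} H. M. Soner, On the Hamilton-Jacobi-Bellman equations in Banach spaces, J. Optim. Theory Appl. 57 (1988), 429--437.

\bibitem{Vi} A. Visintin, Differential Models of Hysteresis, Springer, Berlin, 1994.

\bibitem{Z15} J. Zhou, A class of delay optimal control problems and viscosity solutions to associated Hamilton-Jacobi-Bellman equations, arXiv:1507.04112.

\bibitem{Z20} J. Zhou, Viscosity solutions to first order path-dependent Hamilton-Jacobi-Bellman equations, arXiv:2004.02095.

\bibitem{Z21} J. Zhou, Viscosity solutions to second order elliptic Hamilton-Jacobi-Bellman equation with infinite delay, arXiv:2112.13363.

\end{thebibliography}

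\end{document}
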